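# Functional Critics Find Stationary Policies at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional critic predicts the values of all policies with one shared parameter. Bai et al. (2025) proved that off-policy actor-critic with a linear functional critic reaches a neighborhood of stationarity, assuming approximate Bellman completeness and gradient compatibility. Their analysis uses $\tilde O(\epsilon^{-4})$ transitions for gradient norm $\epsilon$. We give a target-based algorithm that needs $\tilde O(\epsilon^{-2})$ transitions from a single trajectory, requires no Bellman completeness, and has no error floor. With $d$ features, it can be run with only $\tilde O(d)$ behavior policies. Gradient compatibility may be replaced by a standard distribution-mismatch condition, under which the rate also extends to nonlinear and misspecified critic classes. Finally, we prove lower bounds showing that the rate is optimal, up to logarithms, in the sample size, dimension and coverage constant. Under gradient compatibility it is also optimal in the horizon and mixing time whenever the mixing time is at least the horizon.

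## 1 Introduction

Off-policy actor-critic (AC) methods improve one policy using experience gathered by others. A **functional critic** takes the policy as an input, so that information about one policy carries over to the next (Harb et al., 2020; Faccio et al., 2021).

Bai et al. (2025) analyze the linear model $Q_\theta(s,a)=\langle\phi_\theta(s,a),\xi^\star\rangle$, where $\xi^\star\in\mathbb R^d$ is common to all policies. Their main theorem bounds the average squared policy gradient over $M$ actor steps by

$$
\frac{2(J^\star-J(\theta_0))}{\eta M}+\tilde O\Big(\max\{\kappa_{\rm g}^2,d\}\,C_{\max}\,(\epsilon+\mathcal E_{\rm approx})^2\Big).\tag{1}
$$

Here $\kappa_{\rm g}$ is a gradient-compatibility constant, $C_{\max}$ is a coverage threshold, and $\mathcal E_{\rm approx}$ measures the failure of Bellman completeness. The last quantity can be positive even though the linear model is exact. Each critic evaluation costs $\tilde O(\epsilon^{-2})$ transitions, with a constant that depends on covariance eigenvalues. Up to $M\asymp\epsilon^{-2}$ evaluations may be needed.

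**Learning the shared parameter once.** Every evaluation in that scheme estimates the same vector from scratch. We instead treat the whole run as one online prediction problem. Although the actor chooses policies adaptively, the critic's *cumulative* squared error grows only logarithmically with time.

**Fitting policy derivatives.** Accurate values need not have accurate derivatives, which is why (1) requires gradient compatibility. We fit the Bellman equation together with its derivative in the policy parameters. With a suitable weighting, the two equations contract jointly.

**Contributions.** Let $N$ be the total number of transitions, $H=(1-\gamma)^{-1}$ the horizon, $\tau$ the mixing time, $F$ a bound on the policy's Fisher information, and $C_\rho$ the mismatch between the initial and stationary distributions.

1. **A faster rate under fewer structural assumptions.** Theorem 2 keeps the first term of (1) and, without Bellman completeness, replaces the second by
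$$
\tilde O\Big(\min\{\kappa_{\rm g}^2,\;C_\rho FH\}\,\frac{dH^2(H+\tau)}{N}\Big).\tag{2}
$$
A second actor schedule attains this statistical error with $\tilde O(d)$ behavior policies.
2. **Nonlinear critics.** Theorem 3 gives the $C_\rho FH$ branch of (2) for an arbitrary finite class $\mathcal F$, with $\log|\mathcal F|$ in place of $d$, and allows misspecification. Bai et al. leave the nonlinear case open.
3. **Lower bounds.** Theorem 4 matches the first branch of (2) when $\tau\ge H$ and the second when $\tau\asymp H$.

## 2 Preliminaries

**MDP and interaction.** Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$, and policies $\pi_\theta$ for $\theta\in\mathbb R^p$. Write $z=(s,a)$ and let $Q_\theta(z)$ be the action-value function. The learner controls one trajectory of $N$ steps and cannot reset it.

**Functional critics.** A functional critic is a function $f_\theta(z)$ that is differentiable in $\theta$. For a known initial distribution $\rho$, set

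$$
J_f(\theta)=\sum_{s,a}\rho(s)\pi_\theta(a|s)f_\theta(s,a).
$$

The objective is $J=J_Q$, with supremum $J^\star$. All gradients are in $\theta$. As in Bai et al., the actor computes $\nabla J_f$, which takes no transitions. We call $\hat\theta$ *$\epsilon$-stationary* if $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon^2$.

**Assumption 1 (Mixing).** There is a known integer $\tau\ge1$ with the following property. For every $\theta$ and every initial state, the state distribution after $t$ steps of $\pi_\theta$ is within $2^{-\lfloor t/\tau\rfloor}$ in total variation of a stationary distribution $\nu_\theta$.

This is a uniform, quantitative form of the ergodicity assumed by Bai et al., whose step sizes also depend on mixing rates. We write $\nu_\theta(z)=\nu_\theta(s)\pi_\theta(a|s)$ and

$$
C_\rho=\sup_\theta\sum_s\frac{\rho(s)^2}{\nu_\theta(s)}\in[1,\infty].
$$

**Assumption 2 (Smooth Policies).** Each map $\theta\mapsto\pi_\theta(a|s)$ and its gradient are $L$-Lipschitz.

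This assumption has two consequences. First, $\nabla J$ is $\beta$-Lipschitz for some finite $\beta$, since the return is smooth on the compact convex set of policy tables.

Second, nonnegativity of $\pi(a|s)$ at $\theta-\nabla\pi_\theta(a|s)/L$ gives $\|\nabla\pi_\theta(a|s)\|^2\le2L\pi_\theta(a|s)$. Thus $\nabla\pi_\theta$ vanishes wherever $\pi_\theta$ does, and the score $\psi_\theta=\nabla\log\pi_\theta$ satisfies

$$
\mathbb E_{a\sim\pi_\theta(\cdot|s)}\big[\psi_\theta(s,a)\psi_\theta(s,a)^\top\big]\preceq FI
$$

with $F=2L|\mathcal A|$. From now on, $F>0$ is any known constant for which this holds for all $s$ and $\theta$.

## 3 Methodology

Section 3.1 gives the meta-algorithm, Section 3.2 treats linear critics, and Section 3.3 treats general classes. Proofs are in Appendix A.

### 3.1 A Meta-Algorithm with Differentiated TD Targets

Fix a backup length $h\ge1$, and put

$$
u=1-\gamma^h,\qquad \omega=\frac{u}{2\sqrt{hF}}.
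$$

For a critic $f$, define

$$
\mathbf f_\theta(z)=\big(f_\theta(z),\,\omega\nabla f_\theta(z)\big)\in\mathbb R^{1+p},\qquad \|f\|_\theta^2=\mathbb E_{z\sim\nu_\theta}\|\mathbf f_\theta(z)\|^2.
$$

Fix $R\ge2H$, and call $f$ *$R$-bounded* if $\|\mathbf f_\theta(z)\|\le R$ everywhere. Let $t_0=\tau\lceil\log_2N\rceil$ and $n=\lfloor N/(t_0+h+1)\rfloor$. We assume $n\ge1$.

> **Algorithm 1: Functional Actor-Critic.** For rounds $i=1,\dots,n$:
>
> 1. Given the critic $f=f_i$, the actor chooses a behavior parameter $\mu=\mu_i$.
> 2. Follow $\pi_\mu$ for $t_0$ steps, then record the next $h+1$ pairs $z_{i,0},\dots,z_{i,h}$ under $\pi_\mu$.
> 3. Compute
> $$y=\sum_{j<h}\gamma^jr(z_{i,j})+\gamma^hf_\mu(z_{i,h}),\qquad Z=\sum_{j=1}^h\psi_\mu(z_{i,j}),$$
> $$\delta_i=\big(y,\ \omega[Zy+\gamma^h\nabla f_\mu(z_{i,h})]\big)-\mathbf f_\mu(z_{i,0}).$$
> 4. Pass $(\mu_i,z_{i,0},\delta_i)$ to the evaluator, which returns $f_{i+1}$.

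Each sample enters only the Bellman equation of the policy that generated it. It informs other policies through the shared critic. This is why no completeness condition is needed.

**Lemma 1 (Joint Contraction).** Under Assumption 2, $Q$ is $2H$-bounded. Consider a round with an $R$-bounded critic $f$. Put $e=f-Q$ and drop the round index. Then

$$
\big\|\mathbb E[\delta\mid z_0]+\mathbf e_\mu(z_0)\big\|^2\le(1-u/2)^2\,\mathbb E\big[\|\mathbf e_\mu(z_h)\|^2\mid z_0\big],\tag{3}
$$

$$
\mathbb E[\delta\delta^\top\mid z_0]\preceq7R^2I.\tag{4}
$$

**Lemma 2 (Gradient Transfer).** Under Assumptions 1–2, if $C_\rho<\infty$, then every critic $f$ satisfies

$$
\|\nabla J_f(\theta)-\nabla J(\theta)\|^2\le\kappa_\rho^2\,\|f-Q\|_\theta^2,\qquad \kappa_\rho^2:=\frac{5C_\rho Fh}{u^2}.
$$

### 3.2 Convergence Analysis for Linear Critics

#### 3.2.1 Setup

**Assumption 3 (Linear Functional Representation).** There are known features $\phi_\theta(z)\in\mathbb R^d$ of norm at most one, and a vector $\xi^\star$ of norm at most $B$, such that $Q_\theta(z)=\langle\phi_\theta(z),\xi^\star\rangle$ for all $\theta,z$. The features and their derivatives $D\phi_\theta(z)\in\mathbb R^{p\times d}$ are $L$-Lipschitz in $\theta$.

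Let $\Phi_\theta(z)$ be the matrix with $\phi_\theta(z)^\top$ stacked above $\omega D\phi_\theta(z)$. For $f=\langle\phi,\xi\rangle$, we have $\mathbf f_\theta(z)=\Phi_\theta(z)\xi$ and $\nabla J_f(\theta)=G_\theta\xi$ for a known matrix $G_\theta$.

The gradient compatibility of Bai et al. is the condition

$$
G_\theta^\top G_\theta\preceq\kappa_{\rm g}^2A_\theta\quad\text{for all }\theta,\qquad A_\theta=\mathbb E_{\nu_\theta}[\phi_\theta\phi_\theta^\top].
$$

We set $\kappa_{\rm g}=\infty$ if it fails. We need only finiteness of the least $\kappa$ such that

$$
G_\theta^\top G_\theta\preceq\kappa^2\,\mathbb E_{\nu_\theta}[\Phi_\theta^\top\Phi_\theta]\quad\text{for all }\theta.
$$

Since $\Phi^\top\Phi\succeq\phi\phi^\top$, and by Lemma 2,

$$
\kappa\le\min\{\kappa_{\rm g},\kappa_\rho\}.\tag{5}
$$

The relaxation is strict. Append a redundant coordinate $\sin\theta_1$ to the features and rescale. At $\theta_1=0$, the new direction lies in $\ker A_\theta$ but not in $\ker G_\theta$. Hence $\kappa_{\rm g}=\infty$, while $\kappa_\rho$ is unchanged.

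Let $\Xi$ be a known closed convex subset of the ball of radius $B$. We require that it contain $0$ and $\xi^\star$, and that all its critics be $R$-bounded. Two choices are always available:

- The whole ball, with $R=\max\{2H,B\sqrt{1+\omega^2L^2}\}$. Projection onto it is efficient.
- The set $\{\xi:\|\xi\|\le B,\ \sup_{\theta,z}\|\Phi_\theta(z)\xi\|\le2H\}$, with $R=2H$. It contains $\xi^\star$ by Lemma 1, but projection may be expensive.

By the product rule, the gradients $\nabla J_f$ of critics in $\Xi$ have a common finite Lipschitz constant $\beta_\Xi$.

#### 3.2.2 Target-Based Evaluation along Adaptive Policies

The evaluator freezes its target until the observed feature covariance has grown by a fixed factor in determinant. No stationary covariance has to be known.

> **Algorithm 2: Linear Evaluator.** Initialize $\xi=0$, $g=0$ and $\Lambda=\bar\Lambda=(R/B)^2I$. The current critic is $\langle\phi,\xi\rangle$. After round $i$:
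>
> 1. With $\Phi_i=\Phi_{\mu_i}(z_{i,0})$, set $\Lambda\leftarrow\Lambda+\Phi_i^\top\Phi_i$ and $g\leftarrow g+\Phi_i^\top\delta_i$.
> 2. If $\det\Lambda>(1+u/9)\det\bar\Lambda$, replace $\xi$ by the $\|\cdot\|_\Lambda$-projection of $\xi+(3/u)\Lambda^{-1}g$ onto $\Xi$, and then set $\bar\Lambda\leftarrow\Lambda$ and $g\leftarrow0$.

Put $\iota=\log\big(3+NB^2(1+L^2/F)\big)$.

**Theorem 1 (Cumulative Evaluation Guarantee).** Let Assumptions 1–3 hold. For any adaptive, possibly randomized choice of behavior parameters, Algorithm 2 changes its critic at most $10d\iota/u$ times, and

$$
\sum_{i=1}^n\mathbb E\|f_i-Q\|_{\mu_i}^2\le\frac{500R^2d\iota}{u^2}.
$$

#### 3.2.3 Actor Schedules and Convergence

**Schedule A** makes a prescribed number $M$ of steps $\theta_{t+1}=\theta_t+\eta\hat g_t$, where one of $M,n$ divides the other.

- If $M=mn$, take $m$ steps with $\hat g_t=\nabla J_{f_i}(\theta_t)$ before round $i$. Draw $\mu_i$ uniformly from the $m$ points at which these gradients were computed.
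- If $n=mM$, use $\mu_i=\theta_t$ for $m$ rounds. Let $\hat g_t$ be the average of $\nabla J_{f_i}(\theta_t)$ over those rounds.

**Schedule B** changes the behavior policy only when the critic changes. Initially, and after each change, run gradient ascent on $J_f$ with step size $\eta$ until $\|\nabla J_f(\theta)\|\le\epsilon$. Use this $\theta$ as the behavior parameter.

**Theorem 2 (Convergence of Functional Actor-Critic).** Let Assumptions 1–3 hold with $\kappa<\infty$. Run Algorithms 1–2, and put $\mathcal E=500R^2d\iota/(u^2n)$.

**(A)** Under Schedule A with $0<\eta\le1/\beta$,

$$
\frac1M\sum_{t=0}^{M-1}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2(J^\star-J(\theta_0))}{\eta M}+\kappa^2\mathcal E.
$$

**(B)** Under Schedule B with $0<\eta\le1/\beta_\Xi$,

$$
\frac1n\sum_{i=1}^n\mathbb E\|\nabla J(\mu_i)\|^2\le2\epsilon^2+2\kappa^2\mathcal E.
$$

At most $1+10d\iota/u$ behavior policies are used, and each is computed in at most $4R/(\eta\epsilon^2)$ actor steps.

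Take $h=\lceil H\rceil$ and $R=2H$. Then $u\ge1/2$, and (5) gives

$$
\kappa^2\mathcal E\lesssim\min\{\kappa_{\rm g}^2,C_\rho FH\}\,\frac{dH^2(H+\tau\log N)\,\iota}{N}
$$

with a universal constant, which is (2). Thus, once $M\gtrsim H/(\eta\epsilon^2)$, a uniformly chosen iterate is $\epsilon$-stationary after $\tilde O(\kappa^2dH^2(H+\tau)/\epsilon^2)$ transitions. One-step TD, with $h=1$, also has rate $\tilde O(1/N)$, with a larger power of $H$.

### 3.3 Nonlinear and Misspecified Critics

We now drop Assumption 3. Let $\mathcal F$ be a finite class of $R$-bounded critics, with approximation error

$$
\zeta=\min_{g\in\mathcal F}\ \sup_\theta\|g-Q\|_\theta.
$$

> **Algorithm 3: Aggregating Evaluator.** Set $\alpha=u/(320R^2)$ and $W_1(g)=1/|\mathcal F|$. In round $i$, use $f_i=\sum_gW_i(g)g/\sum_gW_i(g)$. Then compute
> $$v_i(g)=(\mathbf g-\mathbf f_i)_{\mu_i}(z_{i,0}),\qquad \ell_i(g)=\alpha\langle v_i(g),\delta_i\rangle,$$
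> $$W_{i+1}(g)=W_i(g)\Big(1+\ell_i(g)+\tfrac12\ell_i(g)^2-4\alpha^2R^2\|v_i(g)\|^2\Big).$$

**Theorem 3 (General Critic Classes).** Let Assumptions 1–2 hold with $C_\rho<\infty$. Algorithms 1 and 3, under Schedule A with $0<\eta\le1/\beta$, satisfy

$$
\frac1M\sum_{t=0}^{M-1}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2(J^\star-J(\theta_0))}{\eta M}+\kappa_\rho^2\left(\frac{1280R^2\log(2|\mathcal F|)}{u^2n}+\frac{3\zeta^2}{u}\right).
$$

Infinite classes are handled by discretization. Suppose a class of $R$-bounded critics has $k$ bounded weights, and $\mathbf f_\theta(z)$ is Lipschitz in the weights uniformly in $(\theta,z)$. A $1/N$-net then has $\log|\mathcal F|=O(k\log N)$ and increases $\zeta$ by $O(1/N)$. Because Algorithm 3 enumerates the class, this is a statistical guarantee only.

## 4 Minimax Lower Bounds

An algorithm may know the policy class, the features and the family of candidate MDPs. It starts from $\rho$, takes $N$ arbitrary actions, and returns $\hat\theta$.

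**Theorem 4 (Lower Bounds).** There is a universal $c_0>0$ such that the following hold for all $d\ge9$ and $H\ge2$.

**(a)** Let $\kappa_0>0$, let $\tau\ge8$ be an integer, and let $N\ge d\tau$. There is a family satisfying Assumptions 1–3 with $\kappa_{\rm g}\le\kappa_0$ on which every algorithm has worst-case error

$$
\mathbb E\|\nabla J(\hat\theta)\|^2\ge c_0\,\frac{\kappa_0^2\,d\,\min\{H,\tau\}^2\,\tau}{N}.
$$

**(b)** Let $F>0$, $C\ge136$ and $N\ge CHd^2$. There is a family satisfying Assumptions 1–3, with $\tau=\lceil16H\rceil$, Fisher bound $F$ and $C_\rho\le C$, on which every algorithm has worst-case error

$$
\mathbb E\|\nabla J(\hat\theta)\|^2\ge c_0\,\frac{CF\,dH^4}{N}.
$$

Each family has common features, at most $2^d$ members, and $B\le2H\sqrt d$.

The proof is in Appendix B. A random iterate is a valid output, so these bounds apply to the averages in Theorems 2 and 3. Part (a) matches the first branch of (2) for $\tau\ge H$. Part (b) matches the second branch, and Theorem 3 with $\zeta=0$, for $\tau\asymp H$. We do not claim that these families are exactly Bellman complete.

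## 5 Related Work

### 5.1 Functional Critics and Derivative Targets

Policy-conditioned critics were developed by Harb et al. (2020) and Faccio et al. (2021). Our linear model, the matrix $G_\theta$ and the constant $\kappa_{\rm g}$ come from Bai et al. (2025).

The differentiated Bellman equation is known (Kallus and Uehara, 2020; Ni et al., 2022; Tosatto et al., 2022). Those works estimate the derivative with a separate function. We fit the derivative of the functional critic itself, as in Sobolev training (Czarnecki et al., 2017).

The closest conceptual predecessor is Dong et al. (2021), who train an online model on values and derivatives and then optimize that model. They study deterministic rewards and dynamics and seek approximate local maxima. Their bandit sample bound scales as $\epsilon^{-8}$.

### 5.2 Sample Complexity of Policy Optimization

In our convention, standard AC analyses give $\tilde O(\epsilon^{-4})$ samples up to an approximation error (T. Xu et al., 2020; Chen and Zhao, 2023). Variance-reduced policy gradient gives $O(\epsilon^{-3})$ episodes (P. Xu et al., 2020). These exponents are optimal in the corresponding stochastic-gradient oracle models (Arjevani et al., 2019). Those lower bounds do not apply here because the critic class has bounded complexity.

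The rate $\epsilon^{-2}$ is known under other structure. Ni et al. (2022) find stationary policies with $\tilde O(p^2/\epsilon^2)$ independent episodes, assuming Bellman completeness and a given data distribution with nonsingular feature covariance. Kumar et al. (2026) and Hamza and Chen (2026) obtain $\epsilon^{-2}$ rates for global optimality in tabular MDPs. Amortila et al. (2026) evaluate a fixed policy under realizability alone.

### 5.3 Techniques

Lemma 1 extends the stationary $L^2$ contraction of Tsitsiklis and Van Roy (1997). Algorithm 2 combines covariance-preconditioned TD (Choi and Van Roy, 2006), the online Newton potential (Hazan et al., 2007) and determinant-triggered updates (Abbasi-Yadkori et al., 2011). Algorithm 3 combines multiplicative updates (Cesa-Bianchi et al., 2007) with the quadratic used by Catoni (2012). Nagaraj et al. (2020) study the discarding of Markovian samples while a chain mixes. Our lower bounds use Assouad's method.

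## 6 Conclusion

A functional critic trained online on values and policy derivatives finds stationary policies with $\tilde O(\epsilon^{-2})$ transitions and no Bellman completeness. These guarantees concern the algorithms above, which choose their own behavior policies, and do not cover a fixed external dataset. Three questions remain:

- **Fast mixing.** Our upper and lower bounds differ in their dependence on $H$ and $\tau$ when $\tau\ll H$.
- **Adaptivity.** The algorithms use known bounds on the mixing time and Fisher information.
- **Computation.** It is open for which nonlinear classes the rate of Theorem 3 can be attained efficiently.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

All expectations are conditional on $z_0$. The scores in $Z$ are martingale differences, so $\mathbb E[ZZ^\top]\preceq hFI$. By Cauchy–Schwarz in each direction, every scalar random variable $Y$ satisfies

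$$
\omega\|\mathbb E[ZY]\|\le\tfrac u2\,(\mathbb EY^2)^{1/2}.\tag{6}
$$

Let $y^\star\in[0,H]$ be the target $y$ for $f=Q$. The Bellman equation $Q_\mu(z_0)=\mathbb Ey^\star$ is a finite sum over paths. Differentiating it gives

$$
\nabla Q_\mu(z_0)=\mathbb E\big[Zy^\star+\gamma^h\nabla Q_\mu(z_h)\big].
$$

Paths of probability zero contribute nothing, because $\nabla\pi$ vanishes where $\pi$ does. By (6),

$$
\omega\max_z\|\nabla Q_\mu(z)\|\le\tfrac u2H+(1-u)\,\omega\max_z\|\nabla Q_\mu(z)\|.
$$

Hence $\omega\|\nabla Q_\mu\|\le H/2$, and $Q$ is $2H$-bounded.

Subtracting the two Bellman identities from the definition of $\delta$ yields

$$
\mathbb E\delta+\mathbf e_\mu(z_0)=\gamma^h\,\mathbb E\big[\mathbf e_\mu(z_h)+(0,\omega Ze_\mu(z_h))\big].
$$

Now (3) follows from Jensen's inequality, (6), and $(1-u)(1+u/2)\le1-u/2$.

Finally, $|y|\le uH+(1-u)R\le R$. The vector $\delta-(0,\omega Zy)$ has norm at most $uH+(1-u)R+R\le2R$. The component of $(0,\omega Zy)$ along any unit vector has $L^2$ norm at most $R/2$. Since $(5/2)^2\le7$, (4) follows. ∎

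### A.2 Proof of Lemma 2

With $e=f-Q$, we have $\nabla J_f-\nabla J=\sum_s\rho(s)b(s)$, where

$$
b(s)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}\big[\psi_\theta(s,a)e_\theta(s,a)+\nabla e_\theta(s,a)\big].
$$

By Cauchy–Schwarz,

$$
\|b(s)\|\le\sqrt{F\,\mathbb E_ae_\theta^2}+\sqrt{\mathbb E_a\|\nabla e_\theta\|^2}\le\sqrt{(F+\omega^{-2})\,\mathbb E_a\|\mathbf e_\theta\|^2}.
$$

Also $\|\sum_s\rho(s)b(s)\|^2\le C_\rho\sum_s\nu_\theta(s)\|b(s)\|^2$. The claim follows from $F+\omega^{-2}\le5hF/u^2$. ∎

### A.3 A Drift Inequality

Let $\mathcal G_i$ be the history up to and including $z_{i,0}$. Define

$$
x_i=(\mathbf f_i-\mathbf Q)_{\mu_i}(z_{i,0}),\qquad \bar\delta_i=\mathbb E[\delta_i\mid\mathcal G_i],
$$

$$
X=\sum_i\mathbb E\|x_i\|^2,\qquad D=\sum_i\mathbb E\|\bar\delta_i\|^2.
$$

**Lemma 3.** If all $f_i$ are $R$-bounded, then

$$
\Big|X-\sum_i\mathbb E\|f_i-Q\|_{\mu_i}^2\Big|\le4R^2,\tag{7}
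$$

$$
2\sum_i\mathbb E\langle x_i,\delta_i\rangle\le-\tfrac{3u}4X-D+8R^2.\tag{8}
$$

*Proof.* Condition on the history just after $\mu_i$ is chosen. The function $\|(\mathbf f_i-\mathbf Q)_{\mu_i}\|^2$ is then fixed and takes values in $[0,4R^2]$. The laws of $z_{i,0}$ and $z_{i,h}$ are each within $1/N\le1/n$ of $\nu_{\mu_i}$ in total variation. So the mean of this function at either point is within $4R^2/n$ of $\|f_i-Q\|_{\mu_i}^2$.

This proves (7). Together with (3), it also gives

$$
\sum_i\mathbb E\|x_i+\bar\delta_i\|^2\le(1-u/2)^2(X+8R^2).
$$

Since $x_i$ is $\mathcal G_i$-measurable, (8) follows from $(1-u/2)^2\le1-3u/4$ and

$$
2\langle x_i,\bar\delta_i\rangle=\|x_i+\bar\delta_i\|^2-\|x_i\|^2-\|\bar\delta_i\|^2.\qquad∎
$$

### A.4 Proof of Theorem 1

Put $\alpha=3/u$, and let $\Lambda_i$ be the value of $\Lambda$ after round $i$.

**Step 1: counting updates.** Since $\|\Phi_i\|_{\rm op}^2\le1+\omega^2L^2\le1+L^2/F$,

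$$
\log(\det\Lambda_n/\det\Lambda_0)\le d\iota.\tag{9}
$$

Each update increases $\log\det\bar\Lambda$ by at least $\log(1+u/9)\ge u/10$. Hence there are at most $10d\iota/u$ updates.

**Step 2: the potential.** Call a round *closing* if it triggers an update. Split the rounds into consecutive epochs $I_k$, each ending at a closing round or at round $n$. If round $n$ is not closing, perform one extra update there for the analysis. Index the epochs by $k=1,\dots,n$, leaving unused ones empty.

Let $e_k=\xi-\xi^\star$ during epoch $k$, and let $\bar\Lambda_k$ be the matrix at its start. Put $g_k=\sum_{i\in I_k}\Phi_i^\top\delta_i$. For $i\in I_k$ we have $x_i=\Phi_ie_k$. Nonexpansiveness of the projection gives

$$
\|e_{k+1}\|_{\bar\Lambda_{k+1}}^2\le\|e_k\|_{\bar\Lambda_k}^2+\sum_{i\in I_k}\big(\|x_i\|^2+2\alpha\langle x_i,\delta_i\rangle\big)+\alpha^2\|g_k\|_{\bar\Lambda_{k+1}^{-1}}^2.
$$

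Sum over $k$, take expectations, and use (8) and $\|e_1\|_{\Lambda_0}^2\le R^2$. This yields

$$
\tfrac54X+\alpha D\le(1+8\alpha)R^2+\alpha^2\,\mathbb E\sum_k\|g_k\|_{\bar\Lambda_{k+1}^{-1}}^2.\tag{10}
$$

**Step 3: the size of the updates.** Let $I_k^\circ$ be the nonclosing rounds in $I_k$, and set

$$
S_k=\bar\Lambda_k^{-1/2}\Big(\sum_{i\in I_k^\circ}\Phi_i^\top\Phi_i\Big)\bar\Lambda_k^{-1/2}.
$$

The test did not fire in these rounds, so $\det(I+S_k)\le1+u/9$. Therefore

$$
\operatorname{tr}S_k\le\det(I+S_k)-1\le\min\{u/9,\ 2\log\det(I+S_k)\}.
$$

By (9), $\sum_k\operatorname{tr}S_k\le2d\iota$. We split $g_k$ into three parts.

*Conditional means of nonclosing rounds.* Since $\|S_k\|_{\rm op}\le u/9$,

$$
\mathbb E\sum_k\Big\|\sum_{i\in I_k^\circ}\Phi_i^\top\bar\delta_i\Big\|_{\bar\Lambda_k^{-1}}^2\le\frac u9D.
$$

*Noise of nonclosing rounds.* The determinant test does not use $\delta_i$. Hence $\mathbf 1\{i\in I_k^\circ\}\bar\Lambda_k^{-1/2}\Phi_i^\top$ is $\mathcal G_i$-measurable. Orthogonality of martingale differences and (4) give

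$$
\mathbb E\sum_k\Big\|\sum_{i\in I_k^\circ}\Phi_i^\top(\delta_i-\bar\delta_i)\Big\|_{\bar\Lambda_k^{-1}}^2\le7R^2\,\mathbb E\sum_k\operatorname{tr}S_k\le14R^2d\iota.
$$

*Closing rounds.* If round $i$ closes epoch $k$, then $\bar\Lambda_{k+1}=\Lambda_i$. Even when summed over all rounds,

$$
\mathbb E\sum_i\|\Phi_i^\top\delta_i\|_{\Lambda_i^{-1}}^2\le7R^2\,\mathbb E\sum_i\operatorname{tr}(I-\Lambda_i^{-1}\Lambda_{i-1})\le7R^2d\iota.
$$

The last step applies $1-t\le-\log t$ to eigenvalues and uses (9).

**Putting all together.** Since $\bar\Lambda_{k+1}\succeq\bar\Lambda_k$, the three bounds imply

$$
\mathbb E\sum_k\|g_k\|_{\bar\Lambda_{k+1}^{-1}}^2\le\frac u3D+63R^2d\iota.
$$

As $\alpha^2u/3=\alpha$, the terms in $D$ cancel in (10). We obtain

$$
\tfrac54X\le R^2\Big(1+\frac{24}u+\frac{567d\iota}{u^2}\Big)\le\frac{592R^2d\iota}{u^2}.
$$

The theorem follows from (7). ∎

### A.5 Proof of Theorem 2

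By the definition of $\kappa$ and Theorem 1,

$$
\frac1n\sum_i\mathbb E\|\nabla J_{f_i}(\mu_i)-\nabla J(\mu_i)\|^2\le\kappa^2\mathcal E.\tag{11}
$$

**Schedule A.** The quantity $M^{-1}\sum_t\mathbb E\|\hat g_t-\nabla J(\theta_t)\|^2$ is at most the left side of (11). For $M=mn$, equality holds by the uniform choice of $\mu_i$. For $n=mM$, this is Jensen's inequality. Smoothness and $\eta\le1/\beta$ give

$$
\begin{aligned}
J(\theta_{t+1})-J(\theta_t)&\ge\eta\langle\nabla J(\theta_t),\hat g_t\rangle-\tfrac\eta2\|\hat g_t\|^2\\
&=\tfrac\eta2\|\nabla J(\theta_t)\|^2-\tfrac\eta2\|\hat g_t-\nabla J(\theta_t)\|^2.
\end{aligned}
$$

Summing over $t$ proves (A).

**Schedule B.** Every ascent step raises $J_f\in[-R,R]$ by at least $\eta\epsilon^2/2$, which bounds the number of steps. Theorem 1 bounds the number of behavior policies. Finally, $\|\nabla J_{f_i}(\mu_i)\|\le\epsilon$ in every round, so (11) proves (B). ∎

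### A.6 Proof of Theorem 3

**Step 1: total weight.** Write $b_i(g)=4\alpha^2R^2\|v_i(g)\|^2$. Then $b_i(g)\le16\alpha^2R^4\le1/4$. Since $1+\ell+\ell^2/2\ge1/2$ for all real $\ell$, the weights stay positive.

By the definition of $f_i$, we have $\sum_gW_i(g)\ell_i(g)=0$. By (4), $\mathbb E[\ell_i(g)^2/2\mid\mathcal G_i]\le b_i(g)$. The total weight is therefore a supermartingale starting at one. Jensen's inequality gives $\mathbb E\log W_{n+1}(g)\le0$ for every $g$.

**Step 2: the weight of the best critic.** The identity $(1+\ell+\ell^2/2)(1-\ell+\ell^2/2)=1+\ell^4/4$ implies $\log(1+\ell+\ell^2/2)\ge\ell-\ell^2/2$. Hence, for $0\le b\le1/4$,

$$
\log(1+\ell+\ell^2/2-b)\ge\ell-\ell^2/2+\log(1-2b)\ge\ell-\ell^2/2-4b.
$$

Let $g$ attain $\zeta$, and write $v_i=v_i(g)$. Summing over rounds and using Step 1 gives

$$
\frac{\log|\mathcal F|}{\alpha}\ge\sum_i\mathbb E\langle v_i,\bar\delta_i\rangle-20\alpha R^2\sum_i\mathbb E\|v_i\|^2.\tag{12}
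$$

**Putting all together.** Put $x_i^\circ=(\mathbf g-\mathbf Q)_{\mu_i}(z_{i,0})$, so that $v_i=x_i^\circ-x_i$. The mixing argument for (7) gives

$$
Y:=\sum_i\mathbb E\|x_i^\circ\|^2\le n\zeta^2+4R^2.
$$

By (8) and $2\langle x_i^\circ,\bar\delta_i\rangle\ge-\|x_i^\circ\|^2-\|\bar\delta_i\|^2$,

$$
\sum_i\mathbb E\langle v_i,\bar\delta_i\rangle\ge\tfrac{3u}8X-\tfrac12Y-4R^2.
$$

The term subtracted in (12) is at most $40\alpha R^2(X+Y)=u(X+Y)/8$. Thus

$$
\tfrac u4X\le\frac{320R^2\log|\mathcal F|}{u}+\tfrac58Y+4R^2.
$$

Together with (7), this gives

$$
\sum_i\mathbb E\|f_i-Q\|_{\mu_i}^2\le\frac{1280R^2\log(2|\mathcal F|)}{u^2}+\frac{3n\zeta^2}{u}.
$$

Lemma 2 converts this into the analogue of (11). The argument for Schedule A did not use linearity, and it completes the proof. ∎

## Appendix B: Proof of Theorem 4

### B.1 Common Ingredients

Let $p=\lfloor(d-1)/2\rfloor$, so that $p\ge\max\{4,d/3\}$. Instances are indexed by $\sigma\in\{0,1\}^p$. Let $\sigma^i$ be $\sigma$ with bit $i$ flipped, and let $\mathbb P_\sigma$ be the law of the interaction and output. For a frequency $w>0$ chosen below, put

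$$
k_0(t)=\cos wt,\qquad k_1(t)=\sin wt.
$$

**Lemma 4 (Reduction to Testing).** Suppose that, for some $\Gamma>0$ and all $\sigma,\theta,i$,

$$
|\partial_iJ^\sigma(\theta)|\ge\Gamma\,|k'_{\sigma_i}(\theta_i)|,\qquad \sum_{j=1}^p\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\le p/2.
$$

Then $\max_\sigma\mathbb E_\sigma\|\nabla J^\sigma(\hat\theta)\|^2\ge p\Gamma^2w^2/4$.

*Proof.* Since $(k_0')^2+(k_1')^2=w^2$,

$$
\mathbb E_\sigma k'_{\sigma_i}(\hat\theta_i)^2+\mathbb E_{\sigma^i}k'_{1-\sigma_i}(\hat\theta_i)^2\ge w^2\big(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})\big).
$$

Sum over $i$ and average over $\sigma$. The two terms on the left have the same average. ∎

Both families have an idle state $o$ and an initial state $s_*$, with $\rho(s_*)=1$. From $o$, the chain moves to $s_*$ with probability $\lambda\le1/(4\tau)$. Throughout, any unspecified transition probability is a self-loop.

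In both families the mean time to hit $o$ is at most $\tau/4$ from every state. By Markov's inequality and a union bound, the chain is at $o$ after $\tau$ steps with probability at least $1-1/4-\lambda\tau\ge1/2$. Coupling at $o$ gives Assumption 1.

All policies and features are smooth and periodic in $\theta$, so the Lipschitz conditions hold with a finite $L$. Features are padded with zeros to dimension $d$.

### B.2 Proof of Part (a)

**Step 1: construction.** Set $T=\tau/8$ and $\lambda=p/(4N)\le1/(4\tau)$. Actions are triples $a=(i,c,j)\in[p]\times\{0,1\}\times\{\pm1\}$. At every state,

$$
\pi_\theta(i,c,j)=\frac{1+jk_c(\theta_i)/2}{4p}.
$$

Action $a$ at $s_*$ leads to a state $s_a$, which moves to $o$ with probability $1/T$. The mean hitting time of $o$ is at most $T+1\le\tau/4$. In instance $\sigma$, the reward is one at the states $s_{(i,\sigma_i,+1)}$ and zero elsewhere.

Let coordinate $(i,c)$ of $\phi_\theta$ be $1/H$ times the action-value function of the reward $\mathbf 1\{s=s_{(i,c,+1)}\}$. Then $\|\phi_\theta\|_1\le1$, and Assumption 3 holds with $\xi^\star_{i,c}=H\mathbf 1\{c=\sigma_i\}$.

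**Step 2: gradient compatibility.** For $e\in\mathbb R^{2p}$, put $r_e(i,c,+1)=e_{i,c}/H$ and $r_e(i,c,-1)=0$. Then $\langle\phi_\theta,e\rangle$ is the action-value function of the reward that pays $r_e(a)$ at $s_a$. Its state values satisfy

$$
V_e(s_a)=\ell\,r_e(a)+bV_e(s_*),\qquad \ell=\frac1{1-\gamma+\gamma/T}\ge\frac{\min\{H,\tau\}}{16}.
$$

Here $b\in(0,1)$ is the expected discount on reaching $s_*$ from $s_a$. It does not depend on $a$, $e$ or $\theta$. Consequently

$$
V_e(s_*)=K\sum_a\pi_\theta(a)r_e(a),\qquad K=\frac{\gamma\ell}{1-\gamma b}.
$$

The Fisher matrix is diagonal, with entries at most $w^2/(4p)$. Since scores have mean zero,

$$
\|G_\theta e\|^2=\|\nabla V_e(s_*)\|^2\le\frac{K^2w^2}{4p}\operatorname{Var}_{\pi_\theta}(r_e).
$$

The stationary mass of $s_a$ is $\pi_\theta(a)T/(1/\lambda+1+T)\ge\pi_\theta(a)\lambda T/3$. Therefore

$$
e^\top A_\theta e\ge\frac{\lambda T\ell^2}{3}\operatorname{Var}_{\pi_\theta}(r_e).
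$$

Choosing $w$ so that $K^2w^2=4p\lambda T\ell^2\kappa_0^2/3$ ensures $\kappa_{\rm g}\le\kappa_0$.

**Step 3: information.** Instances $\sigma$ and $\sigma^i$ generate identical observations until an action with first coordinate $i$ is taken at $s_*$. Hence $\sum_i\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$ is at most the expected number of visits to $s_*$. That number is at most $1+\lambda N\le p/2$.

Also $\partial_iJ^\sigma=Kk'_{\sigma_i}(\theta_i)/(8p)$. Lemma 4 gives the lower bound

$$
\frac{K^2w^2}{256p}=\frac{\kappa_0^2\lambda T\ell^2}{192}\gtrsim\frac{\kappa_0^2\,d\,\tau\min\{H,\tau\}^2}{N}.\qquad∎
$$

### B.3 Proof of Part (b)

**Step 1: construction.** Let $T$ be the odd integer in $[H,H+2)$, so that $3\le T\le2H$. Set

$$
\lambda=\frac2{CH},\qquad \Delta=\frac1{10\sqrt{\lambda N}},\qquad w^2=3TF.
$$

The hypotheses give $\lambda\tau\le1/4$, $\lambda N\ge1$ and $p\Delta\le1/4$.

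An action is a vector of signs indexed by $(i,c)\in[p]\times\{0,1\}$. Under $\pi_\theta$, at every state, the signs are independent with means $m_{i,c}=k_c(\theta_i)/(2\sqrt T)$. The Fisher matrix is diagonal, with entries

$$
\sum_c\frac{k_c'(\theta_i)^2}{4T(1-m_{i,c}^2)}\le\frac{w^2}{3T}=F.
$$

Besides $o$ and $s_*$, the states are $s_+$, $s_-$ and all words of fewer than $T$ actions. From $s_*$, the chain moves to the empty word with probability $1/H$. It then appends each action to the current word.

After the $T$-th action, let $\mathrm{Maj}_{i,c}\in\{\pm1\}$ be the majority of coordinate $(i,c)$ over the $T$ actions. The chain moves to $s_+$ with probability

$$
\tfrac12+\Delta\sum_i\mathrm{Maj}_{i,\sigma_i}\in[\tfrac14,\tfrac34],\tag{13}
$$

and otherwise to $s_-$. Each of $s_\pm$ moves to $o$ with probability $1/H$. The reward is one at $s_+$ and zero elsewhere.

The mean hitting time of $o$ is at most $2H+T\le\tau/4$. Computing the mean cycle length gives

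$$
C_\rho=\frac1{\nu_\theta(s_*)}=\frac{1/\lambda+2H+T}{H}\le\frac C2+4\le C.
$$

**Step 2: realizability.** If $s_+$ and $s_-$ are identified, the law of the process under $\pi_\theta$ does not depend on $\sigma$. Given this reduced process, (13) shows that expected rewards are affine in $e_{i,c}=\Delta\mathbf 1\{c=\sigma_i\}$, with coefficients bounded by one.

Thus $Q_\theta(z)$ is affine in $e$, with $2p+1$ known coefficient functions bounded by $H$. Dividing these by $H\sqrt d$ gives the features, and $\xi^\star=H\sqrt d\,(1,e)$ has norm at most $2H\sqrt d$.

**Step 3: the gradient.** Let $\chi(m)$ be the expected majority of $T$ independent signs with mean $m$. Holding times are independent of the actions, so

$$
J^\sigma(\theta)=K\Big(\tfrac12+\Delta\sum_i\chi(m_{i,\sigma_i})\Big),
$$

where $K$ is the expected discounted time spent in $\{s_+,s_-\}$. It does not depend on $\theta$ or $\sigma$. Counting only the first stay there gives

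$$
K\ge\frac{\gamma}{1+\gamma}\cdot\frac{\gamma^T}{1-\gamma^2}\ge\frac H{96}.
$$

Differentiating the binomial tail shows that, for $|m|\le1/(2\sqrt T)$,

$$
\chi'(m)=T\binom{T-1}{(T-1)/2}\Big(\frac{1-m^2}{4}\Big)^{(T-1)/2}\ge\frac{T}{\sqrt{2T}}\cdot\frac78\ge\frac{\sqrt T}{2}.
$$

Here we used $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ and Bernoulli's inequality. The first condition of Lemma 4 therefore holds with $\Gamma=K\Delta/4$.

**Step 4: information.** Under any algorithm, the expected number of draws from (13) is at most $1+\lambda N\le2\lambda N$. Flipping one bit of $\sigma$ changes the probability in (13) by at most $2\Delta$. Each draw thus contributes at most $(2\Delta)^2/(3/16)$ to the relative entropy, and no other transition contributes. By the chain rule,

$$
\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^i})\le\tfrac{128}{3}\Delta^2\lambda N<\tfrac12.
$$

Pinsker's inequality bounds each total variation distance by $1/2$. Lemma 4 now gives the lower bound

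$$
\frac{pK^2\Delta^2w^2}{64}\gtrsim\frac{CF\,dH^4}{N}.\qquad∎
$$
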